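\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[top=2.5cm,bottom=2.5cm,left=3cm,right=3cm]{geometry}
\usepackage{enumerate,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}
\allowdisplaybreaks
\newcommand{\E}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Sp}{\mathbb{S}^{d-1}}
\newcommand{\Risk}{\mathfrak{R}}
\newcommand{\Pin}{\mathcal{P}}
\newcommand{\HS}{\mathrm{HS}}

\title{Truncated Kernel Stochastic Gradient Descent on Spheres:\\ Design-Free Bounds and the Exact Minimax Risk}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bai and Shi showed that truncated kernel stochastic gradient descent (T-kernel SGD) with a constant step size attains the minimax rate for regression on the sphere. Their theorem needs a design density bounded above and below and a target in the reproducing kernel Hilbert space, and its constants grow with the dimension. We prove a risk bound for the same algorithm that holds for every design distribution and every nondecreasing truncation schedule. Its variance term is sharp, including the constant. The optimal rate follows with no lower bound on the density for Sobolev targets, and with no condition on the design for H\"older targets. One kernel serves every positive smoothness, and the constants do not depend on the dimension. We then pass from the rate to the exact minimax risk. Three stages of the same recursion give a one-pass estimator whose worst-case risk over a Sobolev ball is $1+o(1)$ times the minimax risk of the actual design, for every design with a bounded density. The estimator is not told the design, the radius, the noise level or the sample size. It needs only a lower bound $\alpha_0$ on the smoothness per dimension, and it stores $n^{1/(2\alpha_0+1)}$ numbers, up to logarithmic factors. The main tool is an energy inequality for increasing sequences of covariance operators that need not commute.
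\end{abstract}

\section{Introduction}

Directions in space, locations on the globe and normalized feature vectors are all points of a unit sphere $\Sp\subset\RR^d$. When such data arrive in a long stream, a regression method should read each observation once and keep only a small summary of the past.

We observe independent copies $(X_i,Y_i)$ of a pair $(X,Y)\in\Sp\times\RR$. The law $\mu$ of $X$, called the design, is unknown. The aim is to estimate $f^*(x)=\E[Y\mid X=x]$, and the loss is the excess least-squares risk $\|f-f^*\|_\mu^2$, where $\|\cdot\|_\mu$ is the norm of $L^2(\mu)$. T-kernel SGD, introduced by Bai and Shi \cite{BS}, takes stochastic gradient steps in a space of spherical polynomials whose dimension grows like $n^\theta$, and averages the iterates. Their main theorem bounds its risk, for a constant step size, by a multiple of $n^{-4\theta sr}+n^{\theta-1}$. Here $s>1/2$ describes the kernel and $r\ge1/2$ the regularity of $f^*$. The best $\theta$ gives the minimax rate $n^{-4sr/(4sr+1)}$.

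\subsection{Motivations}

The theorem of \cite{BS} assumes that $\mu$ has a density bounded away from zero on the whole sphere. This fails for measurements taken only on land. It also fails for normalized vectors with nonnegative entries, such as the images used in the experiments of \cite{BS}. The same assumption underlies the optimal rates of the closely related methods of Zhang and Simon \cite{ZS} and Chen and Klusowski \cite{CK}. These authors suspected that it is an artifact of the proofs, and \cite{CK} obtained a slower polynomial rate without it. The difficulty is that the covariance operators of successive truncations do not commute, and they are nearly singular when the density vanishes on an open set.

A rate also leaves open how much accuracy is lost by working online. The constant in \cite{BS} involves the dimension and the ratio of the density bounds, so it can be arbitrarily large. For batch estimation, Pinsker's theory \cite{Pin} gives the minimax risk up to a factor $1+o(1)$. We ask whether stochastic gradient steps with small memory can reach this benchmark when the design is unknown and possibly degenerate.

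\subsection{Contribution and Organization of the Paper}

Theorem~\ref{thm:free} is a finite-sample bound for T-kernel SGD with no assumption on the design. It shows that the noise in the averaged iterate is dominated, in every direction of $L^2(\mu)$, by white noise of nearly the efficient level $\sigma^2/n$, where $\sigma^2$ bounds the noise variance. Proposition~\ref{prop:sharp} shows that the uniform design attains this variance bound.

Theorem~\ref{thm:rate} strengthens the main theorem of \cite{BS} for the unchanged algorithm. It removes the lower bound on the density and the eigenvalue condition, and it extends $r\ge1/2$ to the best possible range $r\ge(2s-1)/(4s)$. With the truncation level rounded down instead of up, the algorithm is minimax up to a constant for all $n$ and $d$ simultaneously (Proposition~\ref{prop:lower}).

Theorem~\ref{thm:exact} attains the exact minimax risk. The optimal shrinkage is a function of an operator that depends on the unknown design. We apply it without estimating that operator, by running the recursion a second time on its own predictions and a third time to combine the results.

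Section~\ref{sec:alg} gives the background and the algorithms, Section~\ref{sec:main} states the results, and Section~\ref{sec:related} compares them with earlier work. The proofs are in the appendices.

\section{Notations, Theoretical Background and Algorithms}\label{sec:alg}

\subsection{Spherical Harmonics and Sobolev Balls}

Let $d\ge2$ and let $\omega$ be the uniform probability measure on $\Sp$. The following facts are in \cite[Chapter 1]{DX}. The spherical harmonics of degree $k$ have an $L^2(\omega)$-orthonormal basis $\{Y_{k,j}\}_j$ and the kernel $K_k(x,x')=\sum_jY_{k,j}(x)Y_{k,j}(x')$. Those of degree at most $k$ span the polynomial space $\Pi_k$, of dimension
\[
D_k=\binom{k+d-1}{d-1}+\binom{k+d-2}{d-1}.
\]
In particular $D_0=1$ and $D_{k+1}\le2dD_k$. Put $\Pi_{-1}=\{0\}$ and $D_{-1}=0$. The addition formula gives $K_k(x,x)=D_k-D_{k-1}$ for all $x$. Hence, for a nonincreasing function $a$,
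\begin{equation}\label{eq:diag}
\sum_{k\le L}a(D_k)K_k(x,x)\le\sum_{j=1}^{D_L}a(j).
\end{equation}
For $x>0$, define the degree $\ell(x)\ge-1$ by $D_{\ell(x)}\le x<D_{\ell(x)+1}$.

For $\alpha>0$, let $W^\alpha$ be the Hilbert space with norm
\[
\|f\|_\alpha^2=\sum_{k\ge0}D_k^{2\alpha}\sum_j\langle f,Y_{k,j}\rangle_\omega^2 ,
\]
and let $W^\alpha(R)$ be its ball of radius $R$. This is the Sobolev space of order $(d-1)\alpha$. The regularity condition of \cite{BS} says exactly that $f^*\in W^\alpha$ with $\alpha=2sr$.

\subsection{Truncated Kernel Stochastic Gradient Descent}

We shall use the recursion with several families of features, so we define it in general. Let $\varphi_1,\varphi_2,\dots$ be measurable functions with $\sum_j\varphi_j(x)^2\le\kappa^2$ for all $x$. They may be linearly dependent. Let $N_1\le N_2\le\cdots$ be positive integers and put $\Gamma_i(x,x')=\sum_{j\le N_i}\varphi_j(x)\varphi_j(x')$. For a step size $\gamma>0$, set $\hat f_0=0$ and
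\begin{equation}\label{eq:sgd}
\hat f_i=\hat f_{i-1}+\gamma\big(Y_i-\hat f_{i-1}(X_i)\big)\Gamma_i(X_i,\cdot),
\qquad
\bar f_n=\frac1{n+1}\sum_{i=0}^n\hat f_i .
\end{equation}
We write $\rho=\gamma\kappa^2$. For a coefficient vector $w$ we write $Sw=\sum_jw_j\varphi_j$, and $|w|$ for its Euclidean norm. Shorter vectors are padded with zeros.

T-kernel SGD with weights $a_k>0$ and degrees $0\le L_1\le L_2\le\cdots$ is the case of the features $\sqrt{a_k}\,Y_{k,j}$, ordered by degree, with $N_i=D_{L_i}$. Then $\Gamma_i=\sum_{k\le L_i}a_kK_k$, and $|w|$ is the reproducing kernel norm $\|Sw\|_K$. Bai and Shi take $a_k=D_k^{-2s}$, for which $\kappa^2=2s/(2s-1)$ is admissible, and $L_i=\min\{k:D_k\ge i^\theta\}$. We also use the weights
\begin{equation}\label{eq:universal}
a_k=\frac1{D_k\log^2(eD_k)},
\end{equation}
for which $\kappa^2=2$ is admissible by \eqref{eq:diag}.

\subsection{Distilled Truncated Kernel Stochastic Gradient Descent}\label{sec:distilled}

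The second algorithm has one input, $\alpha_0>0$. Put $\theta_0=1/(2\alpha_0+1)$ and $m(n)=\lceil n/\log n\rceil$. Define checkpoints by $n_1=100$ and $n_{j+1}=n_j+2m(n_j)$. Stage 1 runs throughout the stream. Stages 2 and 3 are performed after each checkpoint $n$, with $m=m(n)$ and $\delta=(\log n)^{-2}$.

\begin{enumerate}
\item \emph{Fitting.} For $p=1,2,\dots$, run number $p$ starts at sample $i_p=\min\{i:i^{\theta_0}\log i\ge2^p\}$. It is T-kernel SGD with the weights \eqref{eq:universal}, the fixed degree $\ell(2^p)$ and the step size $1/(4p)$. At the checkpoint, save the current average $F_p$ of each run that has started.

\item \emph{Distillation}, on samples $n+1,\dots,n+m$. For each saved $F_p$ and each positive multiple $\beta\le\log n$ of $\delta$, put
\[
G=\sum_{k\le\ell(2^p)}D_k^{-2\beta}K_k,\qquad \kappa_G^2=G(x,x),\qquad \eta=\delta/\kappa_G^2 .
\]
Starting from $h_0=0$, compute
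\begin{equation}\label{eq:student}
h_t=h_{t-1}+\eta\big(F_p(X_{n+t})-h_{t-1}(X_{n+t})\big)G(X_{n+t},\cdot).
\end{equation}
Let $B_t=1+\kappa_G\|h_t\|_\beta$, so that $|h_t|\le B_t$ everywhere. Save $h_t/B_t$ for every $t$ in
\[
\mathcal S=\{l2^u\le m:\ l,u\text{ integers},\ 1\le l\le\log n,\ u\ge0\}.
\]

\item \emph{Combination}, on samples $n+m+1,\dots,n+2m$. Let $J$ be the number of functions saved in Stage 2. Run \eqref{eq:sgd} on the true responses, with these $J$ functions as features and step size $\delta/J$. Output the average.
\end{enumerate}

The estimator $\tilde f_n$ at an arbitrary time $n$ is the latest output, or zero if there is none yet. There are $\mathcal O(\log n)$ runs, of total dimension $\mathcal O(n^{\theta_0}\log n)$. There are $\mathcal O(\log^3n)$ values of $\beta$ and $\mathcal O(\log^2n)$ elements of $\mathcal S$. Thus $J=\mathcal O(\log^6n)$, and the algorithm stores $\mathcal O(n^{\theta_0}\log^6n)$ real numbers. A sample costs the same order of arithmetic operations, plus one evaluation of at most $n^{\theta_0}\log n$ spherical harmonics.

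\section{Main Results}\label{sec:main}

Only the first of the following assumptions is needed throughout.

\begin{assumption}\label{as:data}
The samples are independent and identically distributed, $f^*\in L^2(\mu)$, and the noise $\epsilon=Y-f^*(X)$ satisfies $\E[\epsilon^2\mid X]\le\sigma^2$.
\end{assumption}

\begin{assumption}\label{as:design}
The design satisfies $\mu\le M\omega$, that is, it has a density bounded by $M$.
\end{assumption}

\begin{assumption}\label{as:approx}
Some version of $f^*$ satisfies $\min_{g\in\Pi_k}\|f^*-g\|_{\mu+\omega}\le C_fD_{k+1}^{-\alpha}$ for all $k\ge-1$.
\end{assumption}

Assumption~\ref{as:data} contains both noise conditions of \cite{BS}. Assumption~\ref{as:design} allows any support of positive measure and asks for no smoothness of the density. Assumption~\ref{as:approx} holds in two main cases.
\begin{enumerate}[(i)]
\item If $f^*\in W^\alpha(R)$ and Assumption~\ref{as:design} holds, then truncating the harmonic expansion gives $C_f^2=(1+M)R^2$.
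\item If $f^*$ is H\"older smooth of order $(d-1)\alpha$, then its uniform distance from $\Pi_k$ is $\mathcal O(k^{-(d-1)\alpha})$ by Jackson's theorem \cite[Chapter 4]{DX}. The assumption then holds for \emph{every} $\mu$, including singular and discrete designs, with one constant $C_f$.
\end{enumerate}

Our benchmark is the minimax risk of the given design,
\[
\Risk_n(\mu)=\inf_{\hat f}\ \sup\ \E\|\hat f-f^*\|_\mu^2 .
\]
Here and below, $\sup$ runs over all laws with design $\mu$ that satisfy Assumption~\ref{as:data} and have $f^*\in W^\alpha(R)$, where $R,\sigma>0$. The infimum runs over all estimators based on $n$ samples. They may know $\mu,\alpha,R,\sigma$ and use unlimited memory and time.

\subsection{Design-Free Guarantees for Constant Step Sizes}

Let $P_i$ be the orthogonal projection of $L^2(\mu)$ onto the span of $\varphi_1,\dots,\varphi_{N_i}$. Let $\|\cdot\|_\HS$ be the Hilbert--Schmidt norm, and put $\bar b_n=\E[\bar f_n\mid X_1,\dots,X_n]$.

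\begin{theorem}\label{thm:free}
Suppose that Assumption~\ref{as:data} holds and $\rho<1$. For every $n\ge1$ and every deterministic bounded operator $\Phi$ on $L^2(\mu)$, the recursion \eqref{eq:sgd} satisfies
\begin{equation}\label{eq:var}
\E\|\Phi\bar f_n-f^*\|_\mu^2\le\E\|\Phi\bar b_n-f^*\|_\mu^2+\frac{2\sigma^2}{2-\rho}\cdot\frac1{(n+1)^2}\sum_{i=1}^n\|\Phi P_i\|_\HS^2 .
\end{equation}
Moreover, for all deterministic $w_i\in\RR^{N_i}$, with $w_0=0$,
\begin{equation}\label{eq:bias}
\E\|\bar b_n-f^*\|_\mu^2\le\frac1{(1-\rho)(n+1)}\Bigg[\sum_{i=1}^{n+1}\frac{|w_i-w_{i-1}|}{\sqrt\gamma}+\Big(\sum_{i=1}^{n+1}\|f^*-Sw_i\|_\mu^2\Big)^{1/2}\Bigg]^2 .
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:free}. For $\Phi=I$ we have $\|P_i\|_\HS^2\le N_i$, so the variance is bounded by counting features. The resulting bound cannot be lowered by any constant factor.

\begin{proposition}\label{prop:sharp}
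Let $\mu=\omega$ and $f^*=0$, and let the noise be independent of $X$ with variance $\sigma^2$. Take $a_k=D_k^{-2s}$ with $s>1/2$, and $L_i=\ell(i^\theta)$ with $0<2s\theta<1$. Let $\kappa^2=\sum_ka_kK_k(x,x)$ and $\rho\le1/2$. Then, as $n\to\infty$,
\[
\E\|\bar f_n-f^*\|_\mu^2=(1+o(1))\,\frac{2\sigma^2}{2-\rho}\cdot\frac1{(n+1)^2}\sum_{i=1}^nD_{L_i}.
\]
\end{proposition}

The next theorem is the counterpart of Theorem 1 of \cite{BS}.

\begin{theorem}\label{thm:rate}
Suppose that Assumptions~\ref{as:data} and~\ref{as:approx} hold with $\alpha>0$. Let $0<\theta\le1$ and $2\alpha\theta<1$. Run T-kernel SGD with $\rho<1$, degrees $L_i\ge\ell(i^\theta)$, and weights $a_k\ge c_aD_k^{-2\alpha-1}$ for some $c_a>0$. Then for every $n\ge1$, with $\ell_n=\ell(n^\theta)$,
\[
\E\|\bar f_n-f^*\|_\mu^2\le\frac{C_f^2}{1-\rho}\Bigg(2D_{\ell_n+1}^{-2\alpha}+\frac{4D_{\ell_n}^{1/\theta-2\alpha}}{(1-2\alpha\theta)\,n}+\frac{200\,D_{\ell_n}}{\gamma c_a\theta^2\,n}\Bigg)+\frac{2\sigma^2}{2-\rho}\cdot\frac{D_{L_n}}n .
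\]
In particular, if $D_{L_n}=\mathcal O(n^\theta)$, the risk is $\mathcal O(n^{-2\alpha\theta}+n^{\theta-1})$. For $\theta=1/(2\alpha+1)$ this is $\mathcal O(n^{-2\alpha/(2\alpha+1)})$.
\end{theorem}

The degrees used in \cite{BS} satisfy $L_i\ge\ell(i^\theta)$ and $D_{L_i}\le2d\,i^\theta$. With $\alpha=2sr$, their weights satisfy the hypothesis with $c_a=1$ as soon as $r\ge(2s-1)/(4s)$. So their rate holds on this larger range, and of their conditions on the design only the upper bound on the density remains.

For those weights the range cannot be enlarged. Take $\mu=\omega$ and $f^*=RD_k^{-\alpha}Y_{k,1}$, where $k$ is the least degree with $n\gamma a_k\le1/2$. The mean coefficient of $Y_{k,1}$ in $\hat f_i$ is at most $i\gamma a_k$ times the true one. For any truncation, the risk is therefore at least $R^2D_k^{-2\alpha}/4\asymp n^{-\alpha/s}$. This is slower than the minimax rate when $r<(2s-1)/(4s)$. The weights \eqref{eq:universal} have no such restriction: they satisfy the hypothesis for every $\alpha>0$, with $c_a=\min\{1,\alpha\}^2$.

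The dimension enters Theorem~\ref{thm:rate} only through the numbers $D_k$, and it does so in the optimal way.

\begin{proposition}\label{prop:lower}
Under Assumption~\ref{as:design}, for all $d\ge2$, $n\ge1$ and $k\ge0$,
\[
\Risk_n(\mu)\ge\min\Big\{\frac{\sigma^2D_k}{4Mn},\ \frac{R^2D_k^{-2\alpha}}{40}\Big\}.
\]
Consequently, in Theorem~\ref{thm:rate} with $\theta=1/(2\alpha+1)$, $L_i=\ell(i^\theta)$ and $\rho\le1/2$, we have $\sup\E\|\bar f_n-f^*\|_\mu^2\le C\,\Risk_n(\mu)$. The constant $C$ depends only on $\alpha,R,\sigma,M,\gamma,c_a$, and not on $n$, $d$ or $\mu$.
\end{proposition}

Theorem~\ref{thm:rate} and both propositions are proved in Appendix~\ref{app:rate}.

\subsection{Attaining the Exact Minimax Risk}

Under Assumption~\ref{as:design}, the natural map $\iota:W^\alpha\to L^2(\mu)$ is compact. Let $\nu_1\ge\nu_2\ge\cdots$ be the eigenvalues of $T_\alpha=\iota\iota^*$. Pinsker's functional for the design $\mu$ is
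\begin{equation}\label{eq:pinsker}
\Pin_n(\mu)=\min_{\lambda>0}\Big\{R^2\lambda+\frac{\sigma^2}n\sum_j\Big(1-\sqrt{\lambda/\nu_j}\Big)_+^2\Big\}.
\end{equation}

\begin{theorem}\label{thm:exact}
Fix $d\ge2$ and $\alpha_0>0$, and let $\tilde f_n$ be the estimator of Section~\ref{sec:distilled}. For all $\alpha\ge\alpha_0$, $R>0$, $\sigma>0$ and $M\ge1$, as $n\to\infty$,
\[
\sup\E\|\tilde f_n-f^*\|_\mu^2=(1+o(1))\,\Risk_n(\mu)=(1+o(1))\,\Pin_n(\mu),
\]
uniformly over all designs $\mu$ that satisfy Assumption~\ref{as:design}.
\end{theorem}

The proof is in Appendix~\ref{app:exact}. For the uniform design, $\nu_j\sim j^{-2\alpha}$, and the common value is asymptotic to Pinsker's expression
\[
\big((2\alpha+1)R^2\big)^{\frac1{2\alpha+1}}\Big(\frac{\alpha\sigma^2}{(\alpha+1)n}\Big)^{\frac{2\alpha}{2\alpha+1}} .
\]
If $\alpha$ is known, as in \cite{BS}, one takes $\alpha_0=\alpha$. The exact constant then costs only a polylogarithmic factor in memory and time over rate-optimal T-kernel SGD. To first order, nothing is lost by reading the data once or by not knowing the design.

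\section{Related Work}\label{sec:related}

\emph{Stochastic gradients in growing spaces.} Sieve-SGD \cite{ZS} is the recursion \eqref{eq:sgd} for a bounded orthonormal basis, with a decaying step size. It is rate optimal when the density is bounded above and below. Under such bounds, Chen and Klusowski \cite{CK} obtain the optimal rate for every positive smoothness with an unaveraged method. Theorem~\ref{thm:free} applies to the features of \cite{ZS} as well, although not to their decaying steps. Bai, Christmann and Shi \cite{BCS} extend T-kernel SGD to general losses, last iterates and suffix averages, and implement it in harmonic coordinates, as we do. They use decaying steps and a target in a ball of the reproducing kernel Hilbert space. Optimal rates are also known for other one-pass methods \cite{QL} and, adaptively over Besov classes, for online wavelet methods \cite{LGW}. These results concern rates and leave the constant undetermined.

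\emph{Fixed features.} For a fixed feature space, the variance order $\sigma^2N/n$ of averaged SGD with a constant step is due to Bach and Moulines \cite{BM}. Jain et al.\ \cite{Jain} obtained sharp constants through a bound on the covariance of the iterates, which Lemma~\ref{lem:point} adapts. Dieuleveut and Bach \cite{DB} treat untruncated kernels, where the threshold $r=(2s-1)/(4s)$ already appears. Zhang et al.\ \cite{ZLLF} study untruncated kernel SGD for the uniform design on spheres of growing dimension. All these analyses involve a single covariance operator. The step that handles a growing family is Lemma~\ref{lem:energy}. It is a discrete relative of maximal regularity estimates for non-autonomous evolution equations \cite{Dier}, and of the $H^\infty$ property of the least-mean-squares filter \cite{HSK}. Our bias bound uses the potential argument of Cesa-Bianchi, Long and Warmuth \cite{CLW}, with a moving comparator as in Herbster and Warmuth \cite{HW}.

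\emph{Exact constants.} The functional \eqref{eq:pinsker}, its optimal filter and its least favorable prior are due to Pinsker \cite{Pin}. Batch results include adaptive estimation in univariate regression \cite{EP} and uniform designs on high-dimensional spheres \cite{LDZL}. Our lower bounds follow this classical route and are included to obtain uniformity in the design. Self-distillation is known to act as a spectral filter \cite{MFB}, and Lecoiu, Mukherjee and Sur \cite{LMS} use it to realize optimal spectral shrinkage in linear regression. Combining estimators on fresh samples is the aggregation method of Nemirovski \cite{Nem}. The convolution estimate in Lemma~\ref{lem:student} follows the analysis of noiseless SGD in \cite{VPF}. The new part of Theorem~\ref{thm:exact} is the upper bound: we know of no earlier stochastic gradient method shown to attain the exact minimax risk under an unknown design.

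\section{Conclusions}

The truncated kernels increase with time, and this alone controls the variance of T-kernel SGD under any design. Since the control holds in every direction, the averaged iterate can be filtered to attain the exact minimax risk. Theorem~\ref{thm:exact} is asymptotic, with $d$ fixed and remainders that our proof makes vanish only slowly. Its memory is set by $\alpha_0$ rather than by the true smoothness, and we have not optimized the logarithmic factors or tested the three-stage algorithm numerically. Theorems~\ref{thm:free} and~\ref{thm:rate} hold for every sample size and apply to the original algorithm.

\appendix

\section{Some Preliminary Results}

In the appendices, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ without a subscript refer to $L^2(\mu)$. In this section Assumption~\ref{as:design} holds.

\begin{lemma}\label{lem:eig}
For $k\ge0$ and $q=\lceil D_k/(2M)\rceil$ we have $\nu_q\ge\frac12D_k^{-2\alpha}$. For all $j\ge1$,
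\[
\tfrac12(4dMj)^{-2\alpha}\le\nu_j\le Mj^{-2\alpha}.
\]
\end{lemma}

\begin{proof}
We use $\nu_j=\max_{\dim V=j}\min_{0\ne f\in V}\|f\|^2/\|f\|_\alpha^2$, where $V$ runs over subspaces of $W^\alpha$. For $\mu=\omega$ and $D_{k-1}<j\le D_k$, this equals $D_k^{-2\alpha}\le j^{-2\alpha}$. The upper bound follows from $\mu\le M\omega$.

Consider the $L^2(\mu)$ Gram matrix of the basis harmonics of degree at most $k$. Its trace is $D_k$ by the addition formula, and its eigenvalues lie in $[0,M]$. If $q'$ of them are at least $1/2$, then $D_k\le q'M+D_k/2$, so $q'\ge q$. On the corresponding subspace of $\Pi_k$,
\[
\|f\|^2\ge\tfrac12\|f\|_\omega^2\ge\tfrac12D_k^{-2\alpha}\|f\|_\alpha^2 .
\]
This proves the first claim. For the lower bound on $\nu_j$, apply it to the least $k$ with $D_k\ge2Mj$, which satisfies $D_k\le4dMj$.
\end{proof}

The singular value decomposition of $\iota$ gives functions $e_j$ that are orthonormal in $L^2(\mu)$ and orthogonal in $W^\alpha$, with $\|e_j\|_\alpha^2=1/\nu_j$.

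\begin{lemma}\label{lem:trees}
Let the noise be $N(0,\sigma^2)$ and independent of $X$. Let $f^*=\sum_{j\le q}\vartheta_je_j$, where the $\vartheta_j$ are independent and have compactly supported $C^1$ densities with Fisher informations $I_j$. Then every estimator has Bayes risk at least $\sum_{j\le q}(n/\sigma^2+I_j)^{-1}$.
\end{lemma}

\begin{proof}
Bessel's inequality gives $\|\hat f-f^*\|^2\ge\sum_j(\langle\hat f,e_j\rangle-\vartheta_j)^2$. Given the other coordinates, the Fisher information of the sample about $\vartheta_j$ is $n\|e_j\|^2/\sigma^2=n/\sigma^2$. The van Trees inequality \cite{GL} states that the Bayes mean squared error of a scalar parameter is at least the reciprocal of the sum of the mean sample information and the prior information. Apply it to each coordinate.
\end{proof}

\begin{lemma}\label{lem:poly}
For $0<\varepsilon<1$ and an integer $q\ge1$, there is a polynomial $Q$ with $Q(0)=0$ and $Q(1)=1$ such that, for all $z>0$,
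\[
\sqrt z\,|Q(e^{-z})|\le1+\varepsilon,\qquad |1-Q(e^{-z})|\le(1-z^{-1/2})_++\varepsilon\min\{1,z^q\}.
\]
\end{lemma}

\begin{proof}
Choose a continuous, compactly supported $\chi\ge0$ on $[0,\infty)$ with $\chi=1$ on $[0,1]$ and $0\le\min\{1,z^{-1/2}\}-\chi(z)\le\varepsilon/2$. The function
\[
H(y)=\frac{\chi(\log(1/y))-1+(1-y)^q}{y(1-y)^q}
\]
equals $1/y$ near $y=1$ and tends to $-q$ as $y\to0$. It therefore extends continuously to $[0,1]$. Take a polynomial $P$ with $|P-H|\le\varepsilon/2$ on $[0,1]$, and put $Q(y)=1-(1-y)^q+y(1-y)^qP(y)$. Then
\[
|Q(e^{-z})-\chi(z)|\le\tfrac\varepsilon2e^{-z}\min\{1,z^q\}.
\]
Both bounds follow, since $\sqrt z\,\chi(z)\le1$, $\sqrt ze^{-z}\le1$, and $0\le1-\chi(z)\le(1-z^{-1/2})_++\frac\varepsilon2\mathbf 1_{\{z>1\}}$.
\end{proof}

\section{Proof of Theorem~\ref{thm:free}}\label{app:free}

\subsection{Operators and Error Decomposition}

Let $z_i(x)=(\varphi_1(x),\dots,\varphi_{N_i}(x))$. Then $\Gamma_i(x,\cdot)=Sz_i(x)$ and $\gamma|z_i(x)|^2\le\rho$. Define operators on $L^2(\mu)$ by $A_0=0$ and
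\[
A_iv=\gamma\sum_{j\le N_i}\langle v,\varphi_j\rangle\varphi_j .
\]
They are self-adjoint and have trace at most $\rho$. Hence
\begin{equation}\label{eq:mono}
0=A_0\preceq A_1\preceq A_2\preceq\cdots\preceq I .
\end{equation}

Let $b_i$ and $\xi_i$ be the iterates of \eqref{eq:sgd} when $Y_i$ is replaced by $f^*(X_i)$ and by $\epsilon_i$, respectively. By linearity $\hat f_i=b_i+\xi_i$. The function $b_i$ depends only on the inputs, and $\xi_i$ has mean zero given the inputs. So the average of $b_0,\dots,b_n$ is $\bar b_n$. With $\bar\xi_n=\bar f_n-\bar b_n$, we get
\begin{equation}\label{eq:split}
\E\|\Phi\bar f_n-f^*\|^2=\E\|\Phi\bar b_n-f^*\|^2+\E\|\Phi\bar\xi_n\|^2 .
\end{equation}

\subsection{Estimating the Noiseless Term}

Put $r_i=f^*(X_i)-b_{i-1}(X_i)$. Then $b_i=Sy_i$, where $y_0=0$ and $y_i=y_{i-1}+\gamma r_iz_i(X_i)$. Let $\Delta_i=(f^*-Sw_i)(X_i)$. Both $y_{i-1}$ and $w_i$ lie in $\RR^{N_i}$, so $(y_{i-1}-w_i)^\top z_i(X_i)=\Delta_i-r_i$. Expanding the square and using $2r_i\Delta_i\le r_i^2+\Delta_i^2$,
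\begin{equation}\label{eq:onestep}
\begin{aligned}
|y_i-w_i|^2&\le|y_{i-1}-w_i|^2+2\gamma r_i(\Delta_i-r_i)+\gamma\rho r_i^2\\
&\le|y_{i-1}-w_i|^2+\gamma\Delta_i^2-\gamma(1-\rho)r_i^2 .
\end{aligned}
\end{equation}
Let $Z_i=\gamma^{-1}\E|y_i-w_i|^2+(1-\rho)\sum_{l\le i}\E r_l^2$, so that $Z_0=0$. By \eqref{eq:onestep} and Minkowski's inequality,
\[
Z_i\le\big(\sqrt{Z_{i-1}}+\gamma^{-1/2}|w_i-w_{i-1}|\big)^2+\E\Delta_i^2 .
\]
Since $(a+\sqrt b)^2+c\le(a+\sqrt{b+c})^2$ for $a,b,c\ge0$, induction gives
\[
\sqrt{Z_{n+1}}\le\gamma^{-1/2}\sum_{i=1}^{n+1}|w_i-w_{i-1}|+\Big(\sum_{i=1}^{n+1}\|f^*-Sw_i\|^2\Big)^{1/2}.
\]
Finally $\E r_i^2=\E\|b_{i-1}-f^*\|^2$. By convexity, $(1-\rho)(n+1)\E\|\bar b_n-f^*\|^2\le Z_{n+1}$. This proves \eqref{eq:bias}.

\subsection{Estimating the Noise Term}

Put $\sigma_\rho^2=2\sigma^2/(2-\rho)$. The function $\xi_{i-1}$ is independent of $(X_i,\epsilon_i)$. Lemma~\ref{lem:point} below therefore gives
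\begin{equation}\label{eq:resid}
\E\big[(\epsilon_i-\xi_{i-1}(X_i))^2\mid X_i\big]\le\sigma^2+\frac{\rho\sigma^2}{2-\rho}=\sigma_\rho^2 .
\end{equation}
Write $\xi_i=(I-A_i)\xi_{i-1}+\zeta_i$. Here $\zeta_i$ is $\gamma(\epsilon_i-\xi_{i-1}(X_i))\Gamma_i(X_i,\cdot)$ minus its conditional mean $-A_i\xi_{i-1}$ given the first $i-1$ samples. Thus $(\zeta_i)$ is a martingale difference sequence. For deterministic $v\in L^2(\mu)$, \eqref{eq:resid} gives
\begin{equation}\label{eq:incr}
\E\langle v,\zeta_i\rangle^2\le\E\big[(\epsilon_i-\xi_{i-1}(X_i))^2(A_iv)(X_i)^2\big]\le\sigma_\rho^2\|A_iv\|^2 .
\end{equation}

Fix $g_1,\dots,g_n\in L^2(\mu)$ and put $g_0=0$. Define deterministic functions backwards in time by
\begin{equation}\label{eq:adjoint}
v_n=g_n,\qquad v_{i-1}=g_{i-1}+(I-A_i)v_i\quad(1\le i\le n).
\end{equation}
Then $\langle v_i,\xi_i\rangle=\langle v_{i-1}-g_{i-1},\xi_{i-1}\rangle+\langle v_i,\zeta_i\rangle$. Summing over $i$ and using $\xi_0=0$ gives
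\[
\sum_{i=1}^n\langle g_i,\xi_i\rangle=\sum_{i=1}^n\langle v_i,\zeta_i\rangle .
\]
The terms on the right are uncorrelated. By \eqref{eq:incr} and Lemma~\ref{lem:energy} below,
\[
\E\Big(\sum_{i=1}^n\langle g_i,\xi_i\rangle\Big)^2\le\sigma_\rho^2\sum_{i=1}^n\|A_iv_i\|^2\le\sigma_\rho^2\sum_{i=1}^n\|g_i\|^2 .
\]
Take $g_i=P_i\Phi^*g/(n+1)$. Since $P_i\xi_i=\xi_i$, the left side is $\E\langle g,\Phi\bar\xi_n\rangle^2$. Summing over $g$ in an orthonormal basis of $L^2(\mu)$ gives
\[
\E\|\Phi\bar\xi_n\|^2\le\frac{\sigma_\rho^2}{(n+1)^2}\sum_{i=1}^n\|\Phi P_i\|_\HS^2 .
\]
With \eqref{eq:split}, this proves \eqref{eq:var}.

\subsection{Technical Lemmas}

\begin{lemma}\label{lem:point}
For all $i\ge0$ and all $x$, we have $\E\,\xi_i(x)^2\le\rho\sigma^2/(2-\rho)$.
\end{lemma}

\begin{proof}
Let $C_i$ be the second moment matrix of the coefficient vector of $\xi_i$, and put $c=\gamma\sigma^2/(2-\rho)$. We show $C_i\preceq cI$ by induction, starting from $C_0=0$. Write $z=z_i(X_i)$ and $\Sigma=\E zz^\top$. Since $\E[\epsilon_i\mid X_i]=0$,
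\begin{align*}
C_i&=\E\big[(I-\gamma zz^\top)C_{i-1}(I-\gamma zz^\top)\big]+\gamma^2\E[\epsilon_i^2zz^\top]\\
&\preceq c\big(I-\gamma(2-\rho)\Sigma\big)+\gamma^2\sigma^2\Sigma=cI .
\end{align*}
Hence $\E\,\xi_i(x)^2\le c\kappa^2$.
\end{proof}

\begin{lemma}[Energy inequality]\label{lem:energy}
If self-adjoint operators satisfy \eqref{eq:mono}, then the solution of \eqref{eq:adjoint} satisfies $\sum_{i=1}^n\|A_iv_i\|^2\le\sum_{i=1}^n\|g_i\|^2$.
\end{lemma}

\begin{proof}
Put $u_i=A_iv_i$ and $E_i=\langle v_i,A_iv_i\rangle$. Then $v_{i-1}=v_i+(g_{i-1}-u_i)$. Using first $A_{i-1}\preceq A_i$ and then $A_i\preceq I$,
\begin{align*}
E_{i-1}\le\langle v_{i-1},A_iv_{i-1}\rangle
&\le E_i+2\langle u_i,g_{i-1}-u_i\rangle+\|g_{i-1}-u_i\|^2\\
&=E_i+\|g_{i-1}\|^2-\|u_i\|^2 .
\end{align*}
Sum over $1\le i\le n$, and use $E_0=0$, $g_0=0$ and $E_n\le\|g_n\|^2$.
\end{proof}

\section{Proofs of Theorem~\ref{thm:rate} and Propositions~\ref{prop:sharp} and~\ref{prop:lower}}\label{app:rate}

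\subsection{Proof of Theorem~\ref{thm:rate}}

We apply Theorem~\ref{thm:free} with $\Phi=I$. The variance term is at most $\sigma_\rho^2D_{L_n}/n$. It remains to choose the comparators in \eqref{eq:bias}.

Write $D=D_{\ell_n}$ and $x_j=2^{-j\theta}D$ for $j\ge0$. Let $p_j$ be the best approximation of $f^*$ from $\Pi_{\ell(x_j)}$ in $L^2(\mu+\omega)$. Then $p_j=0$ once $x_j<1$. Assumption~\ref{as:approx} gives
\[
\|f^*-p_j\|_{\mu+\omega}\le C_fx_j^{-\alpha},\qquad\|f^*-p_0\|_{\mu+\omega}\le C_fD_{\ell_n+1}^{-\alpha}.
\]
Let $j(i)$ be the least $j\ge0$ with $x_j\le i^\theta$. Then $p_{j(i)}\in\Pi_{L_i}$, and we let $w_i$ be its coefficient vector.

If $j(i)\ge1$, then $i<D^{1/\theta}$ and $x_{j(i)}>(i/2)^\theta$. In this case $\|f^*-p_{j(i)}\|^2\le2C_f^2i^{-2\alpha\theta}$, because $2\alpha\theta<1$. Therefore
\[
\sum_{i=1}^{n+1}\|f^*-Sw_i\|^2\le(n+1)C_f^2D_{\ell_n+1}^{-2\alpha}+\frac{2C_f^2D^{1/\theta-2\alpha}}{1-2\alpha\theta}.
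\]

For $p\in\Pi_{\ell(x)}$, the condition on the weights gives $\|p\|_K\le c_a^{-1/2}x^{\alpha+1/2}\|p\|_\omega$. Also $\|p_j-p_{j+1}\|_\omega\le2C_fx_{j+1}^{-\alpha}\le2\sqrt2\,C_fx_j^{-\alpha}$. Since $j(i)$ is nonincreasing in $i$ and $p_j$ is eventually zero,
\[
\sum_{i=1}^{n+1}|w_i-w_{i-1}|\le\sum_{j\ge0}\|p_j-p_{j+1}\|_K\le\frac{2\sqrt2\,C_f\sqrt{D/c_a}}{1-2^{-\theta/2}}\le\frac{10\,C_f\sqrt{D/c_a}}\theta .
\]
The last step uses $1-2^{-\theta/2}\ge(1-2^{-1/2})\theta$ for $0<\theta\le1$. Insert both estimates in \eqref{eq:bias} and use $(a+b)^2\le2a^2+2b^2$. \qed

\subsection{Proof of Proposition~\ref{prop:sharp}}

Here $\hat f_i=\xi_i$, and Theorem~\ref{thm:free} gives the upper bound. Enumerate the basis harmonics by a single index $j$, and put $\lambda_j=\gamma a_k$ if the $j$th has degree $k$. Then $\sum_j\lambda_j=\rho\le1/2$. Let $c_{i,j}$ be the second moment of the $j$th harmonic coefficient of $\xi_i$, and put $V_i=\sum_jc_{i,j}$.

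The law of $\xi_i$ is rotation invariant, so $\E\,\xi_i(x)^2=V_i$ for every $x$. In particular $V_i\le\sigma^2$ by Lemma~\ref{lem:point}. For $j\le N_i$, squaring the update gives
\[
c_{i,j}=(1-2\lambda_j)c_{i-1,j}+\lambda_j^2(\sigma^2+V_{i-1}).
\]
Let $V=\liminf_iV_i$. Then $\liminf_ic_{i,j}\ge\lambda_j(\sigma^2+V)/2$ for each $j$. Fatou's lemma gives $V\ge\rho(\sigma^2+V)/2$, that is, $\sigma^2+V\ge\sigma_\rho^2$.

For $j\le N_i$, the $j$th coefficient of $\zeta_i$ has variance $\lambda_j^2(\sigma^2+V_{i-1}-c_{i-1,j})$. The operators $A_i$ are diagonal, so
\[
(n+1)^2\,\E\|\bar\xi_n\|^2=\sum_{i=1}^n\sum_{j\le N_i}\big(1-(1-\lambda_j)^{n-i+1}\big)^2(\sigma^2+V_{i-1}-c_{i-1,j}).
\]
The terms $c_{i-1,j}$ contribute at most $n\sigma^2=o(\sum_{i\le n}N_i)$. Fix $\varepsilon>0$ and keep only $\varepsilon n\le i\le(1-\varepsilon)n$. These indices carry a fraction $1-\mathcal O(\varepsilon)$ of $\sum_{i\le n}N_i$, because $N_i\asymp i^\theta$. On them the squared factor tends to one uniformly, because $n\lambda_j\ge\gamma n^{1-2s\theta}\to\infty$. Let $n\to\infty$ and then $\varepsilon\to0$. \qed

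\subsection{Proof of Proposition~\ref{prop:lower}}

Let $q=\lceil D_k/(2M)\rceil$ and $u^2=R^2D_k^{-2\alpha}/(2q)$. Give each of $\vartheta_1,\dots,\vartheta_q$ the density $u^{-1}\cos^2(\pi t/(2u))$ on $[-u,u]$, whose Fisher information is $\pi^2/u^2$. By Lemma~\ref{lem:eig}, this prior is supported in $W^\alpha(R)$. Lemma~\ref{lem:trees} gives
\[
\Risk_n(\mu)\ge\frac q{n/\sigma^2+\pi^2/u^2}\ge\min\Big\{\frac{q\sigma^2}{2n},\ \frac{R^2D_k^{-2\alpha}}{4\pi^2}\Big\},
\]
which implies the first claim.

Now let $\theta=1/(2\alpha+1)$. Then $D_k/n\le D_k^{-2\alpha}$ for $k=\ell_n$, and the reverse inequality holds for $k=\ell_n+1$. These two choices of $k$ give $\Risk_n(\mu)\ge c\,(D_{\ell_n}/n+D_{\ell_n+1}^{-2\alpha})$, with $c>0$ depending only on $R,\sigma,M$. Since $1/\theta-2\alpha=1$, Theorem~\ref{thm:rate} with $C_f^2=(1+M)R^2$ bounds the risk by a multiple of the same quantity. \qed

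\section{Proof of Theorem~\ref{thm:exact}}\label{app:exact}

Put $\theta=1/(2\alpha+1)\le\theta_0$ and $\psi_n=n^{\theta-1}=n^{-2\alpha\theta}$. All estimates below are uniform over $\mu\le M\omega$, over $f^*\in W^\alpha(R)$ and over the noise laws. We fix $0<\varepsilon<1/2$ and let it tend to zero after $n\to\infty$. The symbols $o$ and $\mathcal O$ may depend on $\varepsilon$, but the constant $C$ does not.

\subsection{Pinsker's Functional}

By Lemma~\ref{lem:eig}, the function minimized in \eqref{eq:pinsker} is $C^1$ on $(0,\infty)$ and tends to infinity at both ends. Let $\lambda$ be a minimizer, and put $\pi_j=(1-\sqrt{\lambda/\nu_j})_+$. Setting the derivative to zero and substituting back gives
\begin{equation}\label{eq:foc}
R^2=\frac{\sigma^2}n\sum_j\frac{\pi_j}{\sqrt{\lambda\nu_j}},\qquad
\Pin_n(\mu)=R^2\lambda+\frac{\sigma^2}n\sum_j\pi_j^2=\frac{\sigma^2}n\sum_j\pi_j .
\end{equation}
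Evaluating the minimized function at $\psi_n$ shows that $R^2\lambda\le\Pin_n(\mu)\le C\psi_n$. Since $\pi_j\ge1/2$ whenever $\nu_j\ge4\lambda$, at most $Cn^\theta$ eigenvalues are that large. The lower bound in Lemma~\ref{lem:eig} then gives $\lambda\ge\psi_n/C$. Hence
\begin{equation}\label{eq:order}
\lambda\asymp\Pin_n(\mu)\asymp\psi_n .
\end{equation}

\subsection{Lower Bound}

There is a smooth density, supported in some interval $[-u,u]$, with second moment at most $1-\varepsilon$ and Fisher information at most $1+2\varepsilon$. To obtain one, multiply a centered Gaussian density of variance slightly below $1-\varepsilon$ by the square of a wide smooth cutoff, and normalize. Let the $U_j$ be independent with this density. For the finitely many $j$ with $\pi_j>0$, put
\[
\vartheta_j=\varsigma_jU_j,\qquad\varsigma_j^2=\frac{\sigma^2}n\Big(\sqrt{\nu_j/\lambda}-1\Big).
\]
Then $(n/\sigma^2+\varsigma_j^{-2})^{-1}=\sigma^2\pi_j/n$. By Lemma~\ref{lem:trees} and \eqref{eq:foc}, the Bayes risk is at least $\Pin_n(\mu)/(1+2\varepsilon)$.

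By \eqref{eq:foc} and \eqref{eq:order}, we have $\sum_j\varsigma_j^2/\nu_j=R^2$ and $\max_j\varsigma_j^2/\nu_j\le\sigma^2/(n\lambda)\le Cn^{-\theta}$. Apply Hoeffding's inequality to $\|f^*\|_\alpha^2=\sum_jU_j^2\varsigma_j^2/\nu_j$. It shows that $f^*\notin W^\alpha(R)$ with prior probability at most $\exp(-c_\varepsilon n^\theta)$, for some $c_\varepsilon>0$.

In the definition of $\Risk_n(\mu)$ we may restrict to estimators with $\|\hat f\|\le\sqrt MR$, by projecting onto that ball. Their loss is at most $MR^2(1+u)^2$ on the support of the prior. The exceptional event thus contributes $o(\psi_n)$ to their Bayes risk. Letting $\varepsilon\to0$ gives $\Risk_n(\mu)\ge(1-o(1))\Pin_n(\mu)$.

\subsection{Upper Bound}

At a time $n'\in[n_{j+1},n_{j+2})$ the algorithm reports the output of checkpoint $n_j$. We have $n'/n_j\to1$, and $\Pin_{n_j}(\mu)\le(n'/n_j)\Pin_{n'}(\mu)$ by \eqref{eq:pinsker}. It therefore suffices to show that the output $\tilde f$ of a large checkpoint $n$ has risk at most $(1+o(1))\Pin_n(\mu)$.

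\medskip\noindent\emph{Step 1: a run with negligible bias.}
Choose $p$ so that $N=2^p$ satisfies $N\le n^\theta\sqrt{\log n}<2N$. Put $\tau=\min\{\alpha,1/2\}$. For every fixed $c$,
\begin{equation}\label{eq:room}
N^{1-\tau}\log^cn=o(n\psi_n).
\end{equation}
Since $\theta\le\theta_0$, we have $i_p=o(n)$. So $F=F_p$ is based on $(1-o(1))n$ samples, with $\rho=1/(2p)\to0$. Let $\bar b$ be its conditional mean given the inputs.

Let $g$ be the $L^2(\omega)$-projection of $f^*$ onto $\Pi_{\ell(N)}$. Then $\|f^*-g\|^2\le MR^2N^{-2\alpha}=o(\psi_n)$. For the weights \eqref{eq:universal},
\[
\|g\|_K^2\le R^2\max_{1\le x\le N}x^{1-2\alpha}\log^2(ex)=\mathcal O(N^{1-\tau}).
\]
Apply Theorem~\ref{thm:free} with the constant comparator $g$. Using \eqref{eq:room} and $1/\gamma=4p=\mathcal O(\log n)$, we get
\begin{equation}\label{eq:teacher}
\E\|\bar b-g\|^2=o(\psi_n),\qquad\E\|F-g\|^2=\mathcal O(\psi_n\sqrt{\log n}).
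\end{equation}
For a deterministic $\Phi$ with operator norm at most $2$, write $\Phi\bar b-f^*=\Phi(\bar b-g)-(I-\Phi)g+(g-f^*)$. Then \eqref{eq:var} gives
\begin{equation}\label{eq:filter}
\E\|\Phi F-f^*\|^2\le\big(\|(I-\Phi)g\|+o(\sqrt{\psi_n})\big)^2+(1+o(1))\frac{\sigma^2}n\|\Phi\|_\HS^2 .
\end{equation}

\medskip\noindent\emph{Step 2: a nearly optimal filter.}
Take the grid value $\beta\in(\alpha-\delta,\alpha]$, with its kernel $G$ and step size $\eta$. Then $\|g\|_\beta\le R$. For large $n$ we have $2\beta\ge\tau$, so $1\le\kappa_G^2\le2N^{1-\tau}$ by \eqref{eq:diag}. Let $T$ be the integral operator of $G$ on $L^2(\mu)$, with positive eigenvalues $\nu_1'\ge\nu_2'\ge\cdots$. For $v\in L^2(\mu)$,
\[
\langle v,Tv\rangle=\sum_{k\le\ell(N)}D_k^{-2\beta}\sum_j\langle v,Y_{k,j}\rangle^2\le N^{2\delta}\langle v,T_\alpha v\rangle .
\]
Thus $\nu_j'\le N^{2\delta}\nu_j$, where $N^{2\delta}\to1$. Also $\eta\nu_j'\le\eta\kappa_G^2=\delta$.

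Fix an integer $q>1/(4\alpha)$, and let $Q(y)=\sum_{l=1}^{k_0}c_ly^l$ be the polynomial of Lemma~\ref{lem:poly}. It does not depend on $n$ or $\mu$. Put $t^*=1/((1+\varepsilon)\eta\lambda)$. By \eqref{eq:order} and \eqref{eq:room}, $t^*\ge n^{1-\theta}/C$ and $t^*=o(m)$. Choose the integer $u$ with $\sqrt{\log n}\le2^{-u}t^*<2\sqrt{\log n}$, and put $t_0=\lfloor2^{-u}t^*\rfloor2^u$. Then $t_0/t^*\to1$, and $t_0,2t_0,\dots,k_0t_0\in\mathcal S$ for large $n$. Define
\[
\Phi=I-Q\big((I-\eta T)^{t_0}\big).
\]
This operator vanishes on $\ker T$. Its other eigenvalues are $1-Q(e^{-z_j})$, where $z_j=-t_0\log(1-\eta\nu_j')$. For large $n$,
\[
\eta t_0\nu_j'\le z_j\le\frac{\eta t_0\nu_j'}{1-\delta}\le\frac{\nu_j}\lambda .
\]
By Lemma~\ref{lem:poly}, the operator norm of $\Phi$ is at most $2$.

Let $S$ now be the map associated with the features $D_k^{-\beta}Y_{k,j}$, $k\le\ell(N)$. Then $T=SS^*$, and $g=Sw$ with $|w|\le R$. The first bound of Lemma~\ref{lem:poly} gives
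\[
\|(I-\Phi)g\|^2\le R^2\max_j\nu_j'Q(e^{-z_j})^2\le\frac{(1+\varepsilon)^2R^2}{\eta t_0}=(1+o(1))(1+\varepsilon)^3R^2\lambda .
\]
The second bound of that lemma is nondecreasing in $z$. Hence
\[
\|\Phi\|_\HS\le\Big(\sum_j\pi_j^2\Big)^{1/2}+\varepsilon\Big(\sum_j\min\{1,(\nu_j/\lambda)^{2q}\}\Big)^{1/2}\le\Big(\sum_j\pi_j^2\Big)^{1/2}+C\varepsilon n^{\theta/2}.
\]
Here we used $\nu_j\le Mj^{-2\alpha}$, $4\alpha q>1$ and \eqref{eq:order}. Inserting both estimates in \eqref{eq:filter}, and using \eqref{eq:foc} and \eqref{eq:order}, we obtain
\begin{equation}\label{eq:oracle}
\E\|\Phi F-f^*\|^2\le(1+C\varepsilon+o(1))\Pin_n(\mu).
\end{equation}

\medskip\noindent\emph{Step 3: distillation applies the filter.}
Let $h_t$ be the iterates \eqref{eq:student} for this pair $(p,\beta)$, and put $H=\sum_lc_lh_{lt_0}$. The inputs of Stage 2 are independent of $F$, so Lemma~\ref{lem:student} below applies conditionally on $F$. Its hypothesis holds for large $n$, because $\delta=(\log n)^{-2}$. Since $\sum_lc_l=Q(1)=1$, it gives $\E[H\mid F]=\Phi F$. With \eqref{eq:teacher} and $\eta t_0\asymp1/\psi_n$, it also gives
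\[
\E\|H-\Phi F\|^2=\mathcal O\big(\delta\log n\cdot\psi_n\sqrt{\log n}\big)=o(\psi_n),
\qquad
\E\|h_{lt_0}\|_\beta^2=\mathcal O(\sqrt{\log n})\quad(l\le k_0).
\]
Thus \eqref{eq:oracle} holds with $H$ in place of $\Phi F$. Moreover, $H$ is a linear combination of the features of Stage 3, with a coefficient vector $w'$ that satisfies
\[
\E|w'|^2=\sum_lc_l^2\,\E B_{lt_0}^2=\mathcal O(N^{1-\tau}\sqrt{\log n}).
\]

\medskip\noindent\emph{Step 4: the last stage competes with $H$.}
Condition on the first $n+m$ samples. The $J$ features of Stage 3 are then fixed and bounded by one. Apply Theorem~\ref{thm:free} with $\kappa^2=J$, $\rho=\delta$, $\Phi=I$ and the constant comparator $w'$. Taking expectations and using Minkowski's inequality,
\[
\E\|\tilde f-f^*\|^2\le\frac1{1-\delta}\Bigg[\big(\E\|H-f^*\|^2\big)^{1/2}+\Big(\frac{J\,\E|w'|^2}{\delta m}\Big)^{1/2}\Bigg]^2+\frac{2\sigma^2J}m .
\]
Since $J=\mathcal O(\log^6n)$, both $J\,\E|w'|^2/(\delta m)$ and $J/m$ are $o(\psi_n)$ by \eqref{eq:room}. The risk is therefore at most $(1+C\varepsilon+o(1))\Pin_n(\mu)$. The algorithm does not depend on $\varepsilon$, so we may let $\varepsilon\to0$. Since the worst-case risk of any estimator is at least $\Risk_n(\mu)$, this and the lower bound prove Theorem~\ref{thm:exact}. \qed

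\subsection{Technical Lemma}

\begin{lemma}\label{lem:student}
Let $h_t$ follow \eqref{eq:student} with a fixed function $F$ in place of $F_p$, and let $T$ be the integral operator of $G$ on $L^2(\mu)$. Let $g\in\Pi_{\ell(2^p)}$ satisfy $\|g\|_\beta\le R$, and put
\[
\Lambda_t=2\|F-g\|^2+\frac{2R^2}{\eta(t+1)} .
\]
If $4\delta(1+\log m)\le1$, then for $0\le t\le m$ we have $\E h_t=F-(I-\eta T)^tF$ and
\[
\E\|h_t-\E h_t\|^2\le4\delta(1+\log m)\Lambda_t,\qquad
\E\|h_t\|_\beta^2\le4R^2+2\eta t\|F-g\|^2 .
\]
\end{lemma}

\begin{proof}
Put $r_t=F-h_t$. Then $r_t=(I-\eta T)r_{t-1}-\zeta_t$, where $\zeta_t$ is $\eta\,r_{t-1}(X_{n+t})G(X_{n+t},\cdot)$ minus its conditional mean. This gives the formula for $\E h_t$.

Write $T=SS^*$ as in Step 2. We have $0\preceq\eta T\preceq I$, and $x(1-x)^{2j}\le1/(j+1)$ on $[0,1]$. Therefore
\begin{equation}\label{eq:smooth}
\|(I-\eta T)^jSw\|^2\le\frac{|w|^2}{\eta(j+1)}\qquad(j\ge0).
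\end{equation}
Applied to $g$, this shows that $\|\E r_t\|^2\le\Lambda_t$. The function $G(x,\cdot)$ has a coefficient vector of norm $\kappa_G$. Put $V_t=\E\|h_t-\E h_t\|^2$. By \eqref{eq:smooth} and the orthogonality of martingale differences,
\[
V_t=\sum_{i=1}^t\E\|(I-\eta T)^{t-i}\zeta_i\|^2\le\delta\sum_{i=1}^t\frac{\E\|r_{i-1}\|^2}{t-i+1}\le\delta\sum_{i=1}^t\frac{\Lambda_{i-1}+V_{i-1}}{t-i+1}.
\]
The identity $\frac1{i(t-i+1)}=\frac1{t+1}\big(\frac1i+\frac1{t-i+1}\big)$ gives
\[
\sum_{i=1}^t\frac{\Lambda_{i-1}}{t-i+1}\le2(1+\log m)\Lambda_t .
\]
If $V_i\le\Lambda_i$ for all $i<t$, it follows that $V_t\le4\delta(1+\log m)\Lambda_t\le\Lambda_t$. Since $V_0=0$, the variance bound holds by induction.

Finally, apply \eqref{eq:onestep} with target $F$, step size $\eta$ and the constant comparator $g$. Summing gives $\E\|h_t-g\|_\beta^2\le R^2+\eta t\|F-g\|^2$, which implies the last bound.
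\end{proof}

\end{document}
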